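\documentclass[letterpaper, conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{coro}{Corollary}
\newcommand{\E}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\F}{\bar{F}_X}

\begin{document}

\title{A Short Proof of the Cost Bounds for\\ Replication of Queued Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A job is replicated at $r$ servers, and all copies are canceled when the first one finishes. The copies have i.i.d.\ positive service times, and their start times are arbitrary but independent of these service times. Joshi, Soljanin and Wornell showed that if the service time has a log-concave tail, the expected server time spent on the job is at least that of a single copy, and at most that of $r$ copies started together. For a log-convex tail the order is reversed. We prove all four bounds with one chain of inequalities, by looking at the job at the instant when it would have used a given amount of server time. The argument simplifies and extends a tail computation of Raaijmakers and Borst. It needs no case analysis of the start times, and it bounds the whole distribution of the cost.
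\end{abstract}

\section{Introduction}
\subsection{Motivation}

Replication protects a job against a slow server, but each running copy uses server time that must be paid for. If $r$ copies start together, the total is $rX_{1:r}$, where $X_{1:r}$ is the least of $r$ independent copies of the service time $X$. When the copies wait in separate queues they start at different times, and the distribution of these times is rarely known.

The main theorem of Joshi, Soljanin and Wornell \cite[Theorem~3]{jsw15} gets around this difficulty. If the tail of $X$ is log-concave or log-convex, then the expected total server time $\E{C}$ lies between $\E{X}$ and $r\E{X_{1:r}}$, whatever the start times. Their advice on how many copies to make, and where to send them, rests on this theorem. The aim of this note is to give it a proof of a few lines.

\subsection{Previous Work}

\textit{\textbf{Bounds on the Expected Cost}}:
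The theorem is stated in \cite{jsw15} and proved in the extended version \cite[Appendix~B]{jsw17}. That proof begins by taking expectations. It writes $\E{C}$ as a sum of integrals over the intervals between consecutive start times, changes variables in each interval, bounds the integrands using properties of log-concavity, and reassembles the pieces.\footnote{The first step is outlined in \cite{jsw15}. The remaining steps are described from our recollection of \cite{jsw17}. No proof below depends on them.} Stolyar \cite[Section~12.2]{stolyar} compares hazard rates to study how the expected cost depends on the start times. He assumes an increasing hazard rate, and allows a job to require several completed tasks.

\textit{\textbf{The Distribution of the Cost}}:
The closest argument to ours is that of Raaijmakers and Borst \cite[proof of Theorem~2]{rb}, whose model also allows unequal server speeds. They write the tail of the cost as a product of service time tails, using an explicit piecewise formula with one case for each number of copies that have started. For new-better-than-used $X$ they bound each case from below by the tail of $X$, and integrate. This includes the bound $\E{C}\geq\E{X}$ for log-concave tails. That argument does not address the comparison with $rX_{1:r}$.

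\textit{\textbf{Reliability Theory}}:
The cost of a job is the `total time on test' up to the first failure, a classical statistic for lifetimes with a monotone failure rate \cite{bp}. The inequality we use is also classical: a product of values of a log-concave function, at nonnegative points with a given sum, is largest when the points are equal and smallest when all but one are zero \cite{moa}. We derive it where it is needed.

\subsection{Our Contributions}

We prove \cite[Theorem~3]{jsw15} in full, directly from the definition of log-concavity and without any lemma of \cite{jsw15,jsw17}. The product form of the tail, and its comparison with the tail of $X$, should be credited to \cite{rb}. We add two observations.

First, the arguments of the product never have to be computed. All that matters is their sum, which is known by construction. This removes the division into intervals or cases used in \cite{jsw17,rb}. Second, once the sum is known, the comparison with $rX_{1:r}$ is Jensen's inequality for the same product. Thus both bounds, for both kinds of tail, come from the single line \eqref{eqn:chain} below.

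The bounds are obtained for tail probabilities as well as for means. The monotonicity of $r\E{X_{1:r}}$ for these tails, which has a separate proof in \cite{jsw17}, becomes a special case.

\section{Problem Formulation}
\label{sec:model}
\subsection{Fork-Join Model}

We use the model of \cite{jsw15}. There are $n$ servers, each with a first-come first-served queue that is initially empty.

\begin{defn}[$(n,r,1)$ partial fork-join system]
An arriving job places one copy of itself, called a task, in each of $r$ queues selected by a scheduling policy. The job and all its tasks leave at the moment the first of these tasks is completed.
\end{defn}

\subsection{Service Distribution and Cost Metric}

The service times $X_1,\dots,X_r$ of a job's tasks are i.i.d.\ copies of a random variable $X>0$. They are independent of the job's \emph{history}, by which we mean the arrival times and server selections of this job and all earlier jobs, together with the service times of the earlier jobs. The arrival process and the policy are otherwise arbitrary. In particular, we do not need the symmetry of the policy assumed in \cite{jsw15}.

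We write $\F(x)=\Pr(X>x)$, so that $\F(0)=1$. We also write $X_{1:r}=\min_i X_i$ and $x^+=\max(x,0)$. No density is assumed, and expectations may be infinite.

\begin{defn}[Computing Cost]
The cost $C$ of a job is the sum of the lengths of time for which its tasks are in service.
\end{defn}

\section{Preliminary Concepts}
\subsection{Log-concavity of $\F$}

\begin{defn}[Log-concave and log-convex tails]
We call $\F$ log-concave (log-convex) when $\log\F$ is a concave (convex) function on $[0,\infty)$, with $\log 0=-\infty$.
\end{defn}

In multiplicative form, log-concavity says that
\begin{equation}
\prod_j \F(x_j)^{\theta_j}\;\leq\;\F\Big(\sum_j\theta_jx_j\Big)
\label{eqn:jensen}
\end{equation}
for finitely many points $x_j\geq0$ and weights $\theta_j\geq0$ that sum to $1$, where $0^0=1$. Log-convexity is the reverse inequality.

\subsection{Relative Task Start Times}
\label{subsec:start}

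Consider one job. Let $u_i$ be the first time, at or after its arrival, by which all earlier jobs sent to the server of its $i$th task have left. Task $i$ starts at time $u_i$ unless it has been canceled by then. The \emph{relative start times} are $t_i=u_i-\min_j u_j$.

Under first-come first-served, no job is affected by a later one. Hence the $t_i$ are determined by the job's history, and are independent of $(X_1,\dots,X_r)$.

Measured from the start of its first task, the job finishes at time $S$ and has cost $C$, where
\begin{equation}
S=\min_{1\leq i\leq r}(t_i+X_i),\qquad C=\sum_{i=1}^r(S-t_i)^+ .
\label{eqn:cost}
\end{equation}
These formulas make sense for any $t_1,\dots,t_r\in[0,\infty]$ with $\min_i t_i=0$. The value $t_i=\infty$ represents a task that is never issued.

\section{$(n,r,1)$ Partial Fork-Join System}
\subsection{Cost Analysis}

The following statement contains \cite[Theorem~3]{jsw15}.

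\begin{thm}
\label{thm:main}
Let $X_1,\dots,X_r$ be i.i.d.\ copies of $X>0$. Let $t_1,\dots,t_r\in[0,\infty]$, with $\min_i t_i=0$, be fixed, or random and independent of $(X_1,\dots,X_r)$. If $\F$ is log-concave, then the cost \eqref{eqn:cost} satisfies
\begin{equation}
\Pr(X>c)\;\leq\;\Pr(C>c)\;\leq\;\Pr(rX_{1:r}>c)
\label{eqn:tails}
\end{equation}
for every $c>0$, and
\begin{equation}
\E{X}\;\leq\;\E{C}\;\leq\;r\E{X_{1:r}}.
\label{eqn:means}
\end{equation}
If $\F$ is log-convex, all these inequalities are reversed.

In particular, the bounds apply to every job in the $(n,r,1)$ system of Section~\ref{sec:model}. In that system $\E{C}=\E{X}$ if $r=1$, and $\E{C}=n\E{X_{1:n}}$ if $r=n$.
\end{thm}

\begin{proof}
By conditioning, we may take the $t_i$ to be fixed. Since one of them is $0$, the function $s\mapsto\sum_i(s-t_i)^+$ increases strictly and continuously from $0$ to $\infty$ on $[0,\infty)$. Let $s$ be the time at which it equals $c$, and put $a_i=(s-t_i)^+$, so that $\sum_i a_i=c$. By \eqref{eqn:cost} and $X_i>0$,
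\[
C>c\iff S>s\iff X_i>a_i\text{ for all }i.
\]
Thus $\Pr(C>c)=\prod_i\F(a_i)$. For log-concave $\F$,
\begin{equation}
\F(c)=\prod_{i=1}^r\F(c)^{a_i/c}\leq\prod_{i=1}^r\F(a_i)\leq\F(c/r)^r .
\label{eqn:chain}
\end{equation}
The first inequality is \eqref{eqn:jensen} for each factor, at the points $c$ and $0$ with weights $a_i/c$ and $1-a_i/c$. The second is \eqref{eqn:jensen} at the points $a_1,\dots,a_r$ with equal weights. Both are reversed for log-convex $\F$. Since $\F(c/r)^r=\Pr(rX_{1:r}>c)$, this proves \eqref{eqn:tails}, and integrating over $c>0$ gives \eqref{eqn:means}.

In the queueing system, the required independence was shown in Section~\ref{subsec:start}. If $r=1$, then $C=X_1$. If $r=n$, every earlier job was sent to every server. So the $u_i$ coincide, all $t_i$ are $0$, and $C=nX_{1:n}$.
\end{proof}

One can think of $c$ as a budget of server time. The start times only decide how the budget is divided among the tasks, and the job exceeds it exactly when every task needs more than its share $a_i$. The two bounds correspond to giving everything to one task and to dividing equally. For example, take start times $0,2,7$ and $c=6$. The budget runs out at $s=4$, with shares $4,2,0$, and \eqref{eqn:chain} reads $\F(6)\leq\F(4)\F(2)\leq\F(2)^3$.

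\subsection{Optimal value of $r$}

Because Theorem~\ref{thm:main} allows infinite start times, it also compares different numbers of tasks. This recovers \cite[Lemma~1]{jsw15} and the cost-optimal choice of $r$ found there.

\begin{coro}[Cost vs.\ $r$]
If $\F$ is log-concave (log-convex), then $r\E{X_{1:r}}$ is a non-decreasing (non-increasing) function of $r$, and the expected cost of a job in the $(n,r,1)$ system is least at $r=1$ ($r=n$).
\end{coro}

\begin{proof}
Apply Theorem~\ref{thm:main} to $r+1$ tasks with $t_1=\dots=t_r=0$ and $t_{r+1}=\infty$. Then $C=rX_{1:r}$, so $r\E{X_{1:r}}$ is at most (at least) $(r+1)\E{X_{1:r+1}}$.

In the $(n,r,1)$ system, a log-concave tail gives $\E{C}\geq\E{X}$, with equality at $r=1$. A log-convex tail gives $\E{C}\geq r\E{X_{1:r}}\geq n\E{X_{1:n}}$, with equality at $r=n$.
\end{proof}

\subsection{Choice of the $r$ servers}

When $r$ divides $n$, a policy can make the tasks of every job start together by splitting the servers into fixed groups of size $r$ and sending each job to one group. The comparison of such policies with others in \cite{jsw15} now extends from the mean to the tail.

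\begin{coro}[Simultaneous starts]
Fix $r$ and $c>0$. If $\F$ is log-concave (log-convex), then starting all $r$ tasks together maximizes (minimizes) both $\Pr(C>c)$ and $\E{C}$, among all start times independent of the service times.
\end{coro}

\begin{proof}
When all $t_i=0$ we have $C=rX_{1:r}$, which attains the right-hand bounds in \eqref{eqn:tails} and \eqref{eqn:means}.
\end{proof}

The optimum need not be strict. An exponential tail is both log-concave and log-convex, so in that case $C$ has the distribution of $X$ for all start times.

\section{Concluding Remarks}

The cost bounds of \cite{jsw15} follow from the definition of log-concavity once a job is examined at a fixed amount of consumed server time. The start times then enter only through nonnegative shares with a known sum. The argument uses the independence of the service times, and the fact that one completed task ends the job. It does not cover jobs that need $k>1$ completed tasks, and we make no claim here about latency or stability, which depend on the queueing dynamics as well as on the cost.

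\end{document}
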